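# How Often Must Each Layer Be Aggregated? Optimal Differentiated Aggregation in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how often each part of a model has to be aggregated in federated learning. We measure the non-iidness of layer $\ell$ by a number $\delta_\ell$, which bounds how fast the difference between the local and global gradients of that layer changes with the model. For a $\mu$-strongly convex risk, we give an algorithm that reaches relative accuracy $\varepsilon$ while aggregating each layer only $\tilde O(\sqrt{1+\delta_\ell/\mu}\,\log(1/\varepsilon))$ times. The count covers both directions of communication and holds for all layers at once, however strongly they are coupled. The hidden factor is an absolute constant for a model split into a representation extractor and a head, and is polylogarithmic for any number of layers. For a non-convex risk with initial gap $\Delta$, we show that $O(1+\delta_\ell\Delta/\varepsilon^2)$ expected aggregations of layer $\ell$ suffice to find an $\varepsilon$-stationary point. We prove matching lower bounds for zero-respecting algorithms, even when local computation and all other layers are free. We also show that agreement between locally trained representations does not justify aggregating them rarely.

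## 1 Introduction

In federated learning, clients train a common model by alternating local computation with aggregation at a server (McMahan et al., 2017). Aggregation is the expensive part, and most algorithms apply it to the whole model at once. Gholami and Seferoglu (2025) proposed FedALS, which aggregates the representation extractor $\alpha$ times less often than the head. They motivate this by the small consensus distance of early layers and report large savings, but they leave $\alpha$ as a hyperparameter. FedLAMA (Lee et al., 2021) uses a related statistic and mostly slows down the layers near the output.

These methods leave a basic question open: *how many aggregations does each layer need?* It is not clear that one layer has its own requirement. A stale representation changes the gradient of the head, the moving head changes the gradient of the representation, and momentum amplifies both errors. Thus, the least homogeneous layer might set the frequency for the whole model. We show that it does not.

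***Contribution I: A Separate Rate for Every Layer.*** We define a layer-wise non-iidness $\delta_\ell$ that refines the usual Hessian dissimilarity $\delta$. The optimal known methods aggregate every layer about $\sqrt{\delta/\mu}\log(1/\varepsilon)$ times for strongly convex risks and $\delta\Delta/\varepsilon^2$ times for non-convex risks. We replace $\delta$ with $\delta_\ell$ for all layers simultaneously (Theorems 4.1 and 4.2).

**Example 1.** Consider ridge regression with $K$ clients, $n$ samples per client, and regularization $\mu=(nK)^{-1/2}$. The label distributions are arbitrary, and the second-moment matrices of the features differ across clients only in a small diagonal block, which plays the role of the head. Bounds based on a single $\delta$ ask for about $(nK)^{1/4}$ aggregations of the whole model. Our algorithm aggregates the head that often, and all other parameters about $K^{1/4}$ times (Section 4.4).

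***Contribution II: Lower Bounds.*** No zero-respecting algorithm improves the rate of any layer, whatever it spends on the others (Theorem 4.3). This identifies the optimal frequency ratio $\alpha$. We also give two clients that learn exactly the same representation on their own and still have to aggregate it at the full rate.

***Contribution III: Design of FedMRA.*** Our main technical contribution is an accelerated method with many time scales. Nesting one accelerated method inside another loses a factor at every level, and these factors multiply. We introduce a binomial rounding of the accelerated trajectory that makes the total loss polynomial in the number of scales. A sampled correction then removes the bias caused by layers that have not yet been communicated.

## 2 Related Work

The known analyses of layer-wise aggregation do not give a separate rate for each layer. The bounds of Gholami and Seferoglu (2025) concern FedAvg with one aggregation period, and the bound of Lee et al. (2021) depends on the longest period.

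Similarity of Hessians is a standard explanation for the benefit of local computation (Shamir et al., 2014; Karimireddy et al., 2020). Arjevani and Shamir (2015) proved the lower bound $\Omega(\sqrt{\delta/\mu}\log(1/\varepsilon))$ under a structural assumption on the algorithm. Kovalev et al. (2022a) and Jiang et al. (2024) matched it. For the non-convex case, see Patel et al. (2022) and Jiang et al. (2025). These methods exchange full models. Our lower bounds adapt the chain constructions of Arjevani and Shamir (2015) and Carmon et al. (2020).

Separate rates for separate blocks are known for accelerated coordinate descent (Allen-Zhu et al., 2016; Nesterov and Stich, 2017) and min-min problems (Kovalev et al., 2022b). They depend on the smoothness of each block, which can be arbitrarily larger than its non-iidness. Gradient sliding (Lan and Ouyang, 2022) separates the rates of two convex summands. Its recursive version (Borodich and Kovalev, 2025) has constants that are exponential in the number of summands. In our problem, the term that requires communication is non-convex, and the clients do not know the current value of the slow layers.

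With one time scale, FedMRA is an accelerated extragradient method in the style of Monteiro and Svaiter (2013) and Kovalev et al. (2022a). Lemma A.1 extends the anytime online-to-batch inequality of Cutkosky (2019). The telescoping correction borrows from multilevel Monte Carlo (Giles, 2008). The non-convex proof uses an error recursion of the type in Richtárik et al. (2021).

## 3 Background and Problem Statement

### 3.1 Preliminaries and Notation

There are $K\ge2$ clients. Client $k$ has a twice continuously differentiable empirical risk $f_k:\mathbb R^d\to\mathbb R$, and the global empirical risk is $f=\frac1K\sum_k f_k$. Training starts at a public model $\theta_0$. We write $f^*=\inf f$ and $\Delta=f(\theta_0)-f^*$, and assume $0<\Delta<\infty$.

The coordinates are partitioned into $M$ layers of dimensions $d_1,\dots,d_M$, and $P_\ell$ is the projection onto layer $\ell$. FedALS has $M=2$, with representation extractor $\phi$ and head $h$. Norms are Euclidean for vectors and spectral for matrices.

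### 3.2 Layer-Wise Non-iidness

Let $g_k=f-f_k$. For positive numbers $\delta_1,\dots,\delta_M$, let $\Lambda=\sum_\ell\delta_\ell P_\ell$ and $\delta_{\max}=\max_\ell\delta_\ell$. We assume that for all $k,\theta,\theta'$,

$$
\sum_{\ell=1}^M\frac{\|P_\ell(\nabla g_k(\theta)-\nabla g_k(\theta'))\|^2}{\delta_\ell^2}\le\|\theta-\theta'\|^2 . \tag{1}
$$

If all $\delta_\ell$ equal $\delta$, this is the usual Hessian dissimilarity assumption. If each $P_\ell\nabla g_k$ is $\delta'_\ell$-Lipschitz, then (1) holds with $\delta_\ell=\sqrt M\delta'_\ell$. The size of $\nabla g_k$ is unrestricted.

Condition (1) says that $\|\Lambda^{-1}\nabla^2g_k\|\le1$ everywhere. Hessians are symmetric, so $\|\nabla^2g_k\,\Lambda^{-1}\|\le1$ as well. Therefore

$$
\|\nabla g_k(\theta)-\nabla g_k(\theta')\|\le\|\Lambda(\theta-\theta')\| . \tag{2}
$$

Our upper bounds use (1) and (2) only for $g:=g_1$.

### 3.3 Differentiated Aggregation

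In one *aggregation of layer $\ell$*, every client sends a vector in $\mathbb R^{d_\ell}$ and the server returns the average. A broadcast by one client counts as an aggregation. Local computation and a shared random seed are free. We write $\mathcal N_\ell$ for the number of aggregations of layer $\ell$, so each client sends $\sum_\ell d_\ell\mathcal N_\ell$ parameters. The output $\hat\theta$ is held by one client, and one more aggregation per layer publishes it.

For the lower bounds, we use a layer-wise version of the standard *zero-respecting* class. Here $\theta_0=0$, and client $k$ keeps a set $C_k$ of discovered coordinates, which is initially empty.

- Client $k$ may add the support of $\nabla f_k(\theta)$ to $C_k$, for any $\theta$ supported on $C_k$, any number of times.
- Its messages are supported on $C_k$. An aggregation of layer $\ell$ gives every client the coordinates of that layer in $\bigcup_kC_k$.
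- The output is supported on $\bigcup_kC_k$.

The values and the schedule may be arbitrary, adaptive, and random. This class covers FedAvg, FedALS, and SCAFFOLD with full local gradients, as well as both of our algorithms.

## 4 Optimal Aggregation Bounds

### 4.1 Strongly Convex Risks

Let $J$ be the number of distinct values among $\lceil\log_2(1+\delta_\ell/\mu)\rceil$, $\ell=1,\dots,M$. It counts the scales of non-iidness and satisfies

$$
J\le\min\{M,\ \lceil\log_2(1+\delta_{\max}/\mu)\rceil\}.
$$

**Theorem 4.1.** *Let $f$ be $\mu$-strongly convex, let $f_1$ be convex, and assume (1). For $\varepsilon\in(0,1)$, the output of $\lceil\log_2(1/\varepsilon)\rceil$ epochs of Algorithm 1 satisfies $\mathbb Ef(\hat\theta)-f^*\le\varepsilon\Delta$. The aggregation schedule is deterministic, and for every layer $\ell$,*

$$
\mathcal N_\ell\le C\,J^{9/2}\sqrt{1+\frac{\delta_\ell}{\mu}}\;\Big\lceil\log_2\frac1\varepsilon\Big\rceil ,
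$$

*where $C$ is an absolute constant.*

*Proof:* See Appendix A. $\square$

No smoothness constant appears in this bound. The part of the risk that the clients share may couple the layers arbitrarily strongly.

### 4.2 Non-Convex Risks

**Theorem 4.2.** *Let $f$ be $L$-smooth and assume (1). For $\varepsilon>0$, the output of Algorithm 2 satisfies $\mathbb E\|\nabla f(\hat\theta)\|^2\le\varepsilon^2$, and for every layer $\ell$,*

$$
\mathbb E\,\mathcal N_\ell\le1+\frac{28\,\delta_\ell\Delta}{\varepsilon^2}.
$$

*The algorithm takes $O(1+(L+\delta_{\max})\Delta/\varepsilon^2)$ local gradient steps.*

*Proof:* See Appendix B. $\square$

### 4.3 Lower Bounds

**Theorem 4.3.** *There are absolute constants $c,C>0$ such that the following hold for all $K\ge2$, all $\delta_1,\dots,\delta_M>0$, and every layer $\ell$.*

*(i) Let $0<\mu\le\delta_\ell$, $0<\varepsilon\le1/9$, and $d_\ell\ge C\sqrt{\delta_\ell/\mu}\,\ln(1/\varepsilon)$. There are $\mu$-strongly convex, $(\mu+\delta_\ell)$-smooth quadratics $f_k$ satisfying (1) on which every zero-respecting algorithm with $\mathbb Ef(\hat\theta)-f^*\le\varepsilon\Delta$ has*

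$$
\mathbb E\,\mathcal N_\ell\ge\frac1{10}\sqrt{\frac{\delta_\ell}{\mu}}\,\ln\frac1{9\varepsilon}-1 .
$$

*(ii) Let $\varepsilon,\bar\Delta>0$ and $d_\ell\ge\delta_\ell\bar\Delta/\varepsilon^2$. There are $\delta_\ell$-smooth functions $f_k$ satisfying (1) and $\Delta\le\bar\Delta$ on which every zero-respecting algorithm with $\mathbb E\|\nabla f(\hat\theta)\|^2\le\varepsilon^2$ has*

$$
\mathbb E\,\mathcal N_\ell\ge c\,\frac{\delta_\ell\bar\Delta}{\varepsilon^2}-2 .
$$

*Proof:* See Appendix C. $\square$

**Remark 4.4.** Suppose that the hypotheses of (i) hold for all layers and that $\varepsilon\le1/(9M)$. Place one hard instance in each layer and scale the linear terms so that the initial gaps are equal. The Hessians are block diagonal, so (1) holds. Relative accuracy $\varepsilon$ for the sum implies relative accuracy $M\varepsilon$ in each layer. Hence a single instance gives the bound in (i) for all layers at once, with $M\varepsilon$ in place of $\varepsilon$.

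The next result explains why $\delta_\ell$ must account for changes in the *whole* model.

**Proposition 4.5.** *Let $K=M=2$ and $\delta_\phi=\delta_h\ge\mu$, and let both layers satisfy the dimension condition of Theorem 4.3(i). The bound on $\mathcal N_\phi$ in that theorem holds on an instance where the two local minimizers have the same representation and $\nabla^2_{\phi\phi}f_1=\nabla^2_{\phi\phi}f_2$.*

*Proof:* See Appendix C. $\square$

**Discussion.** Consider strongly convex risks in high dimension, with all $\delta_\ell\ge\mu$ and small $\varepsilon$. Up to the factor $J^{9/2}$, the optimal number of communicated parameters for zero-respecting algorithms has order

$$
\sum_{\ell=1}^M d_\ell\sqrt{\delta_\ell/\mu}\,\log(1/\varepsilon).
$$

An algorithm in this class that always aggregates the whole model needs order $d\sqrt{\delta_{\max}/\mu}\log(1/\varepsilon)$. The saving is unbounded when the non-iidness is concentrated in small layers.

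For two blocks, the bounds match up to absolute constants. Both blocks attain their smallest counts at the frequency ratio

$$
\alpha\asymp\sqrt{\delta_h/\delta_\phi}\quad\text{(strongly convex)},\qquad\alpha\asymp\delta_h/\delta_\phi\quad\text{(non-convex)}.
$$

The distance between locally trained representations does not determine this ratio. It is zero in Proposition 4.5, where frequent aggregation is necessary. Conversely, adding linear terms with zero sum to the $f_k$ can make it arbitrarily large without changing $f$ or any $\delta_\ell$.

### 4.4 Generalization

Let $R$ be the population risk averaged over the clients, with infimum $R^*$. Let $\theta^*$ be the minimizer of $f$, which is the model obtained by pooling all data.

**Corollary 4.6.** *In the setting of Theorem 4.1, if $R$ is $L$-smooth, then conditionally on the data,*

$$
\mathbb ER(\hat\theta)-R^*\le2\big(R(\theta^*)-R^*\big)+\frac{2L}{\mu}\,\varepsilon\Delta .
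$$

*Proof:* Smoothness and Young's inequality give $R(\hat\theta)\le R(\theta^*)+\frac1{2L}\|\nabla R(\theta^*)\|^2+L\|\hat\theta-\theta^*\|^2$. Now use $\|\nabla R\|^2\le2L(R-R^*)$ and $\|\hat\theta-\theta^*\|^2\le\frac2\mu(f(\hat\theta)-f^*)$. $\square$

The dependence on $\varepsilon$ in Theorem 4.1 is logarithmic, so these frequencies attain the excess risk of centralized training up to a constant factor.

We can now justify Example 1, for features of norm at most one. By the matrix Hoeffding inequality (Tropp, 2012), the average of $n$ independent, centered, symmetric $d\times d$ matrices of norm at most one has norm above $\zeta$ with probability at most $2de^{-n\zeta^2/8}$. Thus, with probability $1-p$, all $K$ empirical second-moment matrices are within $\zeta=\sqrt{8\ln(2dK/p)/n}$ of their means. Then $\|P_\phi\nabla^2g_k\|\le2\zeta$ and $\|\nabla^2g_k\|\le1$, so (1) holds with $\delta_\phi=2\sqrt2\zeta$ and $\delta_h=\sqrt2$. Theorem 4.1 gives the stated counts up to logarithms.

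## 5 FedMRA: Federated Learning with Multi-Rate Aggregation

Client 1 performs the local optimization, and the other clients supply corrections to its gradient. Any linear combination of gradients of $g=f-f_1$ at public points can be delivered to client 1 with one aggregation of the layers involved. The clients average the corresponding combinations for the $f_k$, and client 1 subtracts its own.

### 5.1 The Accelerated Algorithm

An accelerated trajectory keeps moving during a long round. A fixed correction therefore has an error proportional to the speed, which the method cannot absorb. We arrange for gradients to be evaluated only near a few points that are announced when the round begins. The remaining error is proportional to the deviation from the announced direction, and a proximal term pays for it.

**Groups.** Let $b$ be the power of two with $J<b\le2J$, and set

$$
r=36b^2,\qquad\omega=\mu/b .
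$$

Let $\bar N_\ell$ be the least power of two with $\bar N_\ell^2\ge512\,b\,(1+\delta_\ell/\mu)$. It depends only on $\lceil\log_2(1+\delta_\ell/\mu)\rceil$, so it takes at most $J$ values.

Set $N_1=\min_\ell\bar N_\ell$. Group $j$ consists of the unassigned layers with $\bar N_\ell\le N_j$. If layers remain, let $N_{j+1}$ be the larger of $2b^2N_j$ and the smallest remaining $\bar N_\ell$. This produces $G\le J$ groups, and each layer $\ell$ in group $j$ satisfies

$$
\bar N_\ell\le N_j\le2b^2\bar N_\ell . \tag{3}
$$

Let $\Pi_j$ be the projection onto group $j$. Let $Q_j=\Pi_j+\dots+\Pi_G$ and $Q_{G+1}=0$.

**Rounds.** An epoch is the interval $(1,4]$. Cut it into $N_1$ equal intervals, called rounds of level 1. For $j\ge2$, cut each round of level $j-1$ into $T=N_j/N_{j-1}$ consecutive rounds of level $j$, with relative lengths

$$
\pi_k\propto\min\{1,bk/T\}^2,\qquad k=1,\dots,T,\qquad\textstyle\sum_k\pi_k=1 . \tag{4}
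$$

All intervals are open on the left and closed on the right. The rounds of level $G$ are called steps. Step $t$ has length $a_t$ and lies in rounds $I_1\supseteq\dots\supseteq I_G$, one of each level.

**Binomial rounding.** A state $s=(A,y)$ represents the model $y/A$. Client 1 chooses vectors $v_t$ and keeps the states

$$
s_0=(1,\theta_0),\qquad s_t=s_{t-1}+a_t(1,v_t).
$$

Let $s_I=(A_I,y_I)$ be the state at the beginning of round $I$. A state $s$ whose first coordinate lies in $I$ has a unique form $s=s_I+\lambda|I|(1,w)$ with $\lambda\in(0,1]$. Define

$$
s^{(i)}=s_I+\frac ir|I|(1,w),\qquad i=0,\dots,r. \tag{5}
$$

*Rounding $s$ in $I$* replaces $s$ with $s^{(i)}$, where $i\sim1+\mathrm{Bin}(r-1,\lambda)$.

For step $t$, round $s_t$ successively in $I_G,I_{G-1},\dots,I_1$, and let $X$ be the model represented by the result. Write $\lambda_j,w_j,i_j$ for the quantities used at level $j$. In particular, $w_G=v_t$ and $i_G=r$. We write $\mathbb E_t$ for the average over these indices, which is a finite sum. The construction has three properties.

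- **(P1)** The indices $i_G,\dots,i_1$ form a Markov chain whose law does not depend on any vectors. Its continuation from $i_j$ depends on $t$ only through $I_j$. This holds because $\lambda_{j-1}|I_{j-1}|=A_{I_j}-A_{I_{j-1}}+i_j|I_j|/r$.
- **(P2)** The vector $w_j$ is a convex combination of the $v_{t'}$ for steps $t'\le t$ in $I_j$, with coefficients determined by $t$ and $i_G,\dots,i_{j+1}$. This follows by induction from $\lambda_{j-1}|I_{j-1}|w_{j-1}=y_{I_j}-y_{I_{j-1}}+i_j|I_j|w_j/r$.
- **(P3)** Rounding in $I_k$ multiplies $y-y_{I_k}$ by $i_k/(r\lambda_k)$. Hence

$$
X=\xi_j+\gamma_jw_j,\qquad\gamma_j=\frac{i_j|I_j|}{rA}\prod_{k<j}\frac{i_k}{r\lambda_k}, \tag{6}
$$

where $A\ge1$ is the first coordinate after the last rounding, and $\xi_j$ is a linear combination of $y_{I_1},\dots,y_{I_j}$. Both $\gamma_j$ and the coefficients of $\xi_j$ are determined by $I_j$ and $i_j,\dots,i_1$.

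For a round $I$ of level $j$, choose a step $t$ in $I$ with probability $a_t/|I|$ and draw its indices. Let $\nu_I(t')$ be the expected coefficient of $v_{t'}$ in $w_j$. Then

$$
\rho_I(t)=\frac12\Big(\frac{a_t}{|I|}+\nu_I(t)\Big) \tag{7}
$$

is a probability distribution on the steps of $I$, and it can be computed before training.

**Forecasts and corrections.** Each round $I$ of level $j$ has a vector $z_I$ in the range of $Q_j$, which serves as a forecast of $Q_jw_j$. For a step and its indices, define

$$
Y_j=Q_j\xi_j+\gamma_jz_{I_j},\qquad U_j=\sum_{k<j}\Pi_kY_k+Y_j,\qquad V_j=\sum_{k<j}\Pi_kY_k+Q_jX,
$$

where the last definition is also used for $j=G+1$. The point $U_j$ uses forecasts in all groups, while $V_j$ uses them only in the groups slower than $j$. The correction at level $j$ is

$$
E_j=\Pi_j\big(\nabla g(V_j)-\nabla g(U_j)\big)+Q_{j+1}\big(\nabla g(V_j)-\nabla g(V_{j+1})\big). \tag{8}
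$$

For a round $I$ of level $j$, let $H_I(i)$ be the mean of $\Pi_j\nabla g(U_j)$ over the chain started from $i_j=i$.

**Local problem.** At step $t$, client 1 sets $c_t=\sum_j\mathbb E_tH_{I_j}(i_j)$ and computes

$$
v_t=\arg\min_v\ \Big\{a_t\,\mathbb E_t\frac{f_1(\xi_G+\gamma_Gv)}{\gamma_G}+a_t\langle c_t,v\rangle+\frac\omega2\sum_{j=1}^G\rho_{I_j}(t)\,\|Q_jv-z_{I_j}\|^2\Big\}. \tag{9}
$$

This problem is strongly convex because $Q_1$ is the identity, and solving it needs no communication. It also respects zeros. Indeed, the full gradient of (9) vanishes at the minimizer over the coordinates that client 1 can discover.

**Algorithm 1: One epoch of FedMRA**

1. Set $z_j\leftarrow Q_j\theta_0$ for $j=1,\dots,G$.
2. For $t=1,\dots,N_G$:
   - **Open rounds.** For each $I=I_j$ that begins at step $t$, in increasing order of $j$, set $z_I\leftarrow z_j$. Client 1 broadcasts $Q_jy_I$ and $z_I$. It then obtains $H_I(1),\dots,H_I(r)$ through $r$ aggregations of group $j$.
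   - **Local update.** Client 1 computes $v_t$ from (9) and updates the state.
   - **Close rounds.** For each $I=I_j$ that ends at step $t$, use fresh shared randomness to draw a step $t'\sim\rho_I$ and indices for $t'$. For this draw, client 1 broadcasts $Q_jX$ and obtains $E_j$ through one aggregation of groups $j,\dots,G$. It sets
   $$z_j\leftarrow Q_jv_{t'}-\frac{a_{t'}}{\omega\rho_I(t')}E_j .$$
3. Return $\theta^+=y/4$, where $(4,y)$ is the final state. The next epoch starts from $\theta^+$.

### 5.2 The Non-Convex Algorithm

Without momentum, refreshing each layer at random times is enough. Client 1 keeps a model $\theta_t$ and a control variate $c_t$, and all clients keep a delayed copy $\tilde\theta_t$.

**Algorithm 2: FedMRA for non-convex risks**

1. Set $\eta=\min\{\frac1{2L},\frac1{7\delta_{\max}}\}$, $p_\ell=7\eta\delta_\ell$, and $T=\lceil2\Delta/(\eta\varepsilon^2)\rceil$. Set $\tilde\theta_0=\theta_0$, and obtain $c_0=\nabla g(\theta_0)$ through one aggregation per layer.
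2. For $t=0,\dots,T-2$:
   - Client 1 sets $\theta_{t+1}=\theta_t-\eta(\nabla f_1(\theta_t)+c_t)$.
   - For each layer $\ell$, with probability $p_\ell$, use two aggregations to set $P_\ell c_{t+1}=P_\ell\nabla g(\tilde\theta_t)$ and $P_\ell\tilde\theta_{t+1}=P_\ell\theta_t$. Otherwise, leave both unchanged.
3. Return a uniformly random element of $\theta_0,\dots,\theta_{T-1}$.

## 6 Conclusion

We showed that the number of aggregations a layer needs is governed by its own non-iidness $\delta_\ell$, and that all layers can meet their separate rates together. The bounds are tight up to absolute constants for non-convex risks, and for strongly convex risks with boundedly many scales $\delta_\ell\ge\mu$.

Some gaps remain. We do not know whether the factor $J^{9/2}$ can be removed, and the lower bounds cover zero-respecting algorithms only. Algorithm 1 uses exact local solves and has large constants, and we have not tested either algorithm experimentally.

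## A Proof of Theorem 4.1

We prove three lemmas and then the theorem. The first lemma shows that rounding preserves the inequality on which acceleration rests.

**Lemma A.1.** *For any vectors $v_1,\dots,v_{N_G}$,*

$$
4\big(f(\theta^+)-f^*\big)-\big(f(\theta_0)-f^*\big)\le\sum_ta_t\big\langle\mathbb E_t\nabla f(X),\,v_t-\theta^*\big\rangle .
$$

*Proof.* Treat the epoch as a round of level 0, with starting state $s_0$. For $s=(A,y)$, let $[s]=y-A\theta^*$, which is linear in $s$.

For each round $I$, we define a function $\Phi_I$ and a vector field $p_I$ on states whose first coordinate lies in $I$. We also define $\Phi_I(s_I)$. At level 0, set

$$
\Phi_I(A,y)=A\big(f(y/A)-f^*\big),\qquad p_I(A,y)=\nabla f(y/A).
$$

If $I$ has parent $I'$, set $\Phi_I(s_I)=\Phi_{I'}(s_I)$ and, in the notation of (5),

$$
\Phi_I(s)=\mathbb E_{i\sim\mathrm{Bin}(r,\lambda)}\Phi_{I'}(s^{(i)}),\qquad p_I(s)=\mathbb E_{i\sim1+\mathrm{Bin}(r-1,\lambda)}\,p_{I'}(s^{(i)}).
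$$

Let $s=(A,y)$ have $A\in I$. Let $\bar s=(\bar A,\bar y)$ either equal $s_I$ or satisfy $\bar A\in I$ and $\bar A\le A$. We claim that

$$
\Phi_I(s)-\Phi_I(\bar s)\le\langle p_I(s),[s-\bar s]\rangle . \tag{10}
$$

At level 0, put $x=y/A$ and $\bar x=\bar y/\bar A$. The left side of (10) equals

$$
\bar A\big(f(x)-f(\bar x)\big)+(A-\bar A)\big(f(x)-f^*\big).
$$

By convexity, this is at most $\langle\nabla f(x),\bar A(x-\bar x)+(A-\bar A)(x-\theta^*)\rangle$, which is the right side.

Now assume (10) for the parent $I'$. Write $s=s_I+\lambda|I|(1,w)$ and $\bar s=s_I+\bar\lambda|I|(1,\bar w)$ with $0\le\bar\lambda\le\lambda$, where $\bar w$ is arbitrary if $\bar\lambda=0$. Draw $i\sim\mathrm{Bin}(r,\lambda)$, and then draw $\bar\imath\sim\mathrm{Bin}(i,\bar\lambda/\lambda)$. Then $\bar\imath\sim\mathrm{Bin}(r,\bar\lambda)$ and $\bar\imath\le i$. Moreover,

$$
\mathbb E\big[s^{(i)}-\bar s^{(\bar\imath)}\mid i\big]=\frac i{r\lambda}(s-\bar s).
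$$

If $i=0$, both states equal $s_I$. If $i\ge1$, the claim for $I'$ applies to them, because $\bar\imath\le i$. Thus

$$
\Phi_I(s)-\Phi_I(\bar s)\le\sum_{i=1}^r\binom ri\lambda^i(1-\lambda)^{r-i}\frac i{r\lambda}\,\big\langle p_{I'}(s^{(i)}),[s-\bar s]\big\rangle .
$$

The weights equal $\binom{r-1}{i-1}\lambda^{i-1}(1-\lambda)^{r-i}$, so this is (10) for $I$.

At the first and last states of $I$, the functions $\Phi_I$ and $\Phi_{I'}$ agree. Hence the increment of $\Phi_{I'}$ over $I'$ is the sum of the increments of $\Phi_I$ over its children. Repeating this down to the steps writes the left side of the lemma as

$$
\sum_t\big(\Phi_{I_G}(s_t)-\Phi_{I_G}(s_{t-1})\big).
$$

Apply (10) to each term, using $p_{I_G}(s_t)=\mathbb E_t\nabla f(X)$ and $[s_t-s_{t-1}]=a_t(v_t-\theta^*)$. $\square$

The next lemma shows that the amplification caused by rounding stays bounded over all levels.

**Lemma A.2.** *For every step $t$ and level $j$,*

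$$
|I_j|^2\;\mathbb E_t\big[\gamma_j^2\mid i_G,\dots,i_j\big]\le\Big(\frac{9e^3}{N_j^2}\Big)^2 .
$$

*Proof.* Consider a partition (4), and let $\lambda_k^-=\pi_1+\dots+\pi_{k-1}+\pi_k/r$. We first show that

$$
\pi_k^2\Big(1+\frac3{2r\lambda_k^-}\Big)\le\frac{e^{3/(b-1)}}{T^2}. \tag{11}
$$

Here $T\ge2b^2$ is a power of two. Put $k_0=T/b\ge4$ and write $\pi_k=c\min\{1,k/k_0\}^2$. Normalization gives

$$
\frac1T\le c\le\frac1{T(1-1/b)} .
$$

For $k=1$, we have $r\lambda_1^-=\pi_1$. The left side of (11) is therefore

$$
\frac{c^2}{k_0^4}+\frac{3cb^2}{2T^2}\le\frac{c^2}4+\frac{3c}{4T}\le c^2 .
$$

For $k\ge2$, let $k'=\min\{k,k_0\}$. Then

$$
\lambda_k^-\ge\frac{c(k'-1)^3}{3k_0^2}\ge\frac{ck'^3}{24k_0^2},\qquad\text{so}\qquad\frac{\pi_k^2}{\lambda_k^-}\le\frac{24ck'}{k_0^2}\le\frac{24cb}T\le24bc^2 .
$$

Since $r=36b^2$, the left side of (11) is at most $c^2(1+1/b)$. In both cases it is at most $T^{-2}(1+\frac1{b-1})^3$, which proves (11).

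Next, if $i\sim1+\mathrm{Bin}(r-1,\lambda)$, then $\mathbb Ei^2\le1+3r\lambda+r^2\lambda^2$. Hence

$$
\mathbb E\Big(\frac i{r\lambda}\Big)^2\le\Big(1+\frac3{2r\lambda}\Big)^2 . \tag{12}
$$

Every index is at least one. So after a state is rounded in the $k$-th child of a round, its relative position in that round is at least $\lambda_k^-$.

In (6), bound $i_j/(rA)$ by one. Then average over $i_1,i_2,\dots,i_{j-1}$ in this order, each time using (12) and the lower bound on the relative position. This gives

$$
|I_j|\,\mathbb E_t[\gamma_j^2\mid i_G,\dots,i_j]^{1/2}\le\Big(\frac3{N_1}\Big)^2\prod\pi_k^2\Big(1+\frac3{2r\lambda_k^-}\Big),
$$

where the product runs over the $j-1$ subdivisions leading from $I_1$ to $I_j$. By (11) and $j\le b$, the right side is at most $9e^3/N_j^2$. $\square$

The last lemma bounds the contribution of one round. Fix a round $I$ of level $j$, and condition on everything before its closing draw. Write $\mathbb E_I$ for the expectation over that draw, and define

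$$
u=Q_jv_{t'}-z_I,\qquad\chi=\frac{a_{t'}E_j}{\omega\rho_I(t')},\qquad z_I^+=z_I+u-\chi .
$$

The vector $z_I^+$ is the forecast for the next round of level $j$.

**Lemma A.3.** *We have*

$$
\mathbb E_I\langle\chi-u,\,v_{t'}-\theta^*\rangle\le\tfrac12\|z_I-Q_j\theta^*\|^2-\tfrac12\mathbb E_I\|z_I^+-Q_j\theta^*\|^2 .
$$

*Proof.* The vectors $\chi$ and $u$ lie in the range of $Q_j$, and $Q_j(v_{t'}-\theta^*)=z_I-Q_j\theta^*+u$. Expanding squares gives

$$
2\langle\chi-u,v_{t'}-\theta^*\rangle=\|z_I-Q_j\theta^*\|^2-\|z_I^+-Q_j\theta^*\|^2+\|\chi\|^2-\|u\|^2 .
$$

It remains to show that $\mathbb E_I\|\chi\|^2\le\mathbb E_I\|u\|^2$.

Let $\bar\delta$ be the largest $\delta_\ell$ in group $j$. By (6) and the definitions of $U_j$ and $V_j$,

$$
V_j-U_j=\gamma_j(Q_jw_j-z_I),\qquad V_j-V_{j+1}=\Pi_j(V_j-U_j).
$$

The two terms of (8) are orthogonal. We bound the first with (1) and the second with (2), and obtain

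$$
\|E_j\|^2\le2\bar\delta^2\gamma_j^2\|Q_jw_j-z_I\|^2 .
$$

By (P2), $w_j$ is determined by the indices on which Lemma A.2 conditions. By (7), $a_t/\rho_I(t)\le2|I|$. Summing over the steps $t$ in $I$ therefore gives

$$
\mathbb E_I\|\chi\|^2=\sum_t\frac{a_t^2\,\mathbb E_t\|E_j\|^2}{\omega^2\rho_I(t)}
\le4\Big(\frac{9e^3\bar\delta}{\omega N_j^2}\Big)^2\sum_t\frac{a_t}{|I|}\,\mathbb E_t\|Q_jw_j-z_I\|^2 .
$$

Jensen's inequality and $\nu_I\le2\rho_I$ bound the last sum by

$$
\sum_t\nu_I(t)\|Q_jv_t-z_I\|^2\le2\,\mathbb E_I\|u\|^2 .
$$

Finally, (3) gives $\omega N_j^2\ge512\bar\delta$, and $9\sqrt8\,e^3<512$. The claim follows. $\square$

*Proof of Theorem 4.1.* By (8),

$$
\Pi_j\nabla g(U_j)+E_j=Q_j\nabla g(V_j)-Q_{j+1}\nabla g(V_{j+1}).
$$

Summing over $j$ gives $\nabla g(V_1)=\nabla g(X)$. By (P1), $c_t=\sum_j\mathbb E_t\Pi_j\nabla g(U_j)$, so

$$
\mathbb E_t\nabla g(X)=c_t+\sum_j\mathbb E_tE_j .
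$$

The optimality condition for (9) is

$$
a_t\big(\mathbb E_t\nabla f_1(X)+c_t\big)=-\omega\sum_j\rho_{I_j}(t)\,(Q_jv_t-z_{I_j}).
$$

Since $f=f_1+g$, these two identities yield

$$
a_t\mathbb E_t\nabla f(X)=\sum_j\Big(a_t\mathbb E_tE_j-\omega\rho_{I_j}(t)(Q_jv_t-z_{I_j})\Big).
$$

Take the inner product with $v_t-\theta^*$, sum over $t$, and collect the terms of each round:

$$
\sum_ta_t\langle\mathbb E_t\nabla f(X),v_t-\theta^*\rangle=\omega\sum_{j=1}^G\ \sum_{I\text{ of level }j}\mathbb E_I\langle\chi-u,v_{t'}-\theta^*\rangle .
$$

Now take total expectations. At each level, the bounds of Lemma A.3 telescope from the initial forecast $Q_j\theta_0$. With Lemma A.1, $G\omega\le\mu$, and strong convexity, we get

$$
4\big(\mathbb Ef(\theta^+)-f^*\big)\le f(\theta_0)-f^*+\frac{G\omega}2\|\theta_0-\theta^*\|^2\le2\big(f(\theta_0)-f^*\big).
$$

Thus each epoch halves the expected gap.

It remains to check that the clients can form their messages, and to count them. When $I_j$ opens, the vectors $Q_ky_{I_k}$ and $z_{I_k}$ are public for all $k\le j$. By (P3), they determine $Y_1,\dots,Y_j$ and $U_j$ for every choice of indices. So each client can compute its contribution to $H_{I_j}(i)$. When $I_j$ closes, the broadcast of $Q_jX$ also makes $V_j$ and $V_{j+1}$ public for the sampled indices. So each client can compute its contribution to $E_j$.

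A round of level $j$ uses four aggregations of groups $j,\dots,G$ and $r$ further aggregations of group $j$. It uses none for slower groups. In one epoch, a layer $\ell$ in group $j$ is therefore aggregated at most

$$
rN_j+4\sum_{k\le j}N_k\le(r+8)N_j\le(36b^2+8)\,2b^2\bar N_\ell=O\Big(J^{9/2}\sqrt{1+\delta_\ell/\mu}\Big)
$$

times. $\square$

## B Proof of Theorem 4.2

For the analysis, extend Algorithm 2 by one step so that $\theta_T$ is defined. Let

$$
u_t=\nabla f_1(\theta_t)+c_t,\qquad e_t=\nabla g(\theta_t)-c_t=\nabla f(\theta_t)-u_t,\qquad o_t=\Lambda(\theta_t-\tilde\theta_t).
$$

Also let $D_t=\nabla g(\theta_{t+1})-\nabla g(\theta_t)$ and $B_t=\nabla g(\theta_t)-\nabla g(\tilde\theta_t)$. A subscript $\ell$ denotes projection onto layer $\ell$. By (1), (2), and $p_\ell=7\eta\delta_\ell$,

$$
\sum_\ell\frac{\|D_{t,\ell}\|^2}{p_\ell^2}\le\frac{\|u_t\|^2}{49},\qquad\|B_t\|\le\|o_t\| . \tag{13}
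$$

If layer $\ell$ is refreshed, then $e_{t+1,\ell}=B_{t,\ell}+D_{t,\ell}$ and $o_{t+1,\ell}=-\eta\delta_\ell u_{t,\ell}$. Otherwise, $e_{t+1,\ell}=e_{t,\ell}+D_{t,\ell}$ and $o_{t+1,\ell}=o_{t,\ell}-\eta\delta_\ell u_{t,\ell}$.

For $0<p\le1$, we have $\|x+y\|^2\le(1+\frac p2)\|x\|^2+\frac3p\|y\|^2$. Conditionally on the past, this gives

$$
\begin{aligned}
\mathbb E\|e_{t+1,\ell}\|^2&\le\big(1-\tfrac{p_\ell}2\big)\|e_{t,\ell}\|^2+\tfrac{3p_\ell}2\|B_{t,\ell}\|^2+\tfrac3{p_\ell}\|D_{t,\ell}\|^2,\\
\mathbb E\|o_{t+1,\ell}\|^2&\le\big(1-\tfrac{p_\ell}2\big)\|o_{t,\ell}\|^2+\tfrac{3p_\ell}{49}\|u_{t,\ell}\|^2 .
\end{aligned}
$$

Divide by $p_\ell$, and sum over $\ell$ and $t<T$. Let $W=\sum_{t<T}\mathbb E\|u_t\|^2$. Using $e_0=o_0=0$ and (13), we obtain

$$
\sum_{t<T}\mathbb E\|o_t\|^2\le\frac6{49}W,\qquad
\sum_{t<T}\mathbb E\|e_t\|^2\le3\sum_{t<T}\mathbb E\|o_t\|^2+\frac6{49}W\le\frac W2 . \tag{14}
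$$

Smoothness and $\eta\le1/(2L)$ give

$$
f(\theta_{t+1})\le f(\theta_t)-\frac\eta2\|\nabla f(\theta_t)\|^2-\frac\eta4\|u_t\|^2+\frac\eta2\|e_t\|^2 .
$$

Summing over $t<T$ and using (14), we get

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2\Delta}{\eta T}\le\varepsilon^2 .
$$

Finally, $\mathbb E\,\mathcal N_\ell=1+2p_\ell(T-1)\le1+28\delta_\ell\Delta/\varepsilon^2$. $\square$

## C Proofs of Theorem 4.3 and Proposition 4.5

Split the clients into sets $\mathcal A$ and $\mathcal B$ of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Both $K/|\mathcal A|$ and $K/|\mathcal B|$ are at most 3. Choose coordinates $x_1,\dots,x_m$ such that every even-indexed coordinate lies in layer $\ell$.

Our instances are built from a function $\psi_1(x_1)$ and links $\psi_i(x_{i-1},x_i)$ for $2\le i\le m$, each with $\nabla\psi_i(0,0)=0$. Set

$$
f_k=\frac K{|\mathcal A|}\sum_{i\text{ even}}\psi_i+\frac\mu2\|\theta\|^2\quad(k\in\mathcal A),\qquad
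f_k=\frac K{|\mathcal B|}\sum_{i\text{ odd}}\psi_i+\frac\mu2\|\theta\|^2\quad(k\in\mathcal B),
$$

with $\mu=0$ in the non-convex case. Then $f=\sum_i\psi_i+\frac\mu2\|\theta\|^2$.

**Lemma C.1.** *The output of a zero-respecting algorithm has $x_i=0$ for all $i>2\mathcal N_\ell+2$.*

*Proof.* We claim that after $N$ aggregations of layer $\ell$, clients in $\mathcal B$ have discovered only indices up to $2N+1$, and clients in $\mathcal A$ only indices up to $2N+2$.

Local gradients preserve these bounds, since the link that crosses each bound belongs to the other set of clients. Aggregating another layer also preserves them, since $x_{2N+2}$ lies in layer $\ell$. Aggregating layer $\ell$ increases $N$ by one and reveals no index above $2N+2$. $\square$

*Proof of Theorem 4.3(i).* Put all $m$ coordinates in layer $\ell$. Let $\beta=\delta_\ell/6$, and take

$$
\psi_1=-x_1,\qquad\psi_i=\frac\beta2(x_{i-1}-x_i)^2\quad(i\ge2).
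$$

The link terms of $f_k$ and of $f$ have positive semidefinite Hessians, with norms at most $6\beta$ and $4\beta$ respectively. The difference of these Hessians has norm at most $\delta_\ell$ and is supported on layer $\ell$. This proves (1) and the claimed curvature bounds.

Let $q\in(0,1)$ solve $\beta(1-q)^2=\mu q$. Equivalently,

$$
2\sinh\big(\tfrac12\ln(1/q)\big)=\sqrt{6\mu/\delta_\ell}.
$$

Thus $\ln(1/q)\le\sqrt{6\mu/\delta_\ell}$. Since $\mu\le\delta_\ell$, the reverse inequality holds up to an absolute constant. The dimension condition therefore lets us choose an odd $m\ge3$ with $q^{2m}\le\varepsilon$.

The minimizer is $x_i^*=\varrho\,(q^i+q^{2m+1-i})$ for some $\varrho>0$. Indeed, this vector satisfies the stationarity equations for $i\ge2$, and the equation for $i=1$ determines $\varrho$. In particular, $\varrho q^i\le x_i^*\le2\varrho q^i$. Adding all the stationarity equations gives $\mu\sum_ix_i^*=1$. Hence

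$$
\Delta=\frac{x_1^*}2=\frac\mu2x_1^*\sum_ix_i^*\le\frac{2\mu\varrho^2q^2}{1-q}.
$$

If $\theta$ has $x_i=0$ for all $i>k$, where $k\le m$, strong convexity gives

$$
f(\theta)-f^*\ge\frac{\mu\varrho^2}2\sum_{i=k+1}^mq^{2i}\ge\frac\Delta8\big(q^{2k}-q^{2m}\big).
$$

The resulting bound holds trivially for $k>m$ as well. Lemma C.1 and the accuracy assumption now give $\mathbb E\,q^{4\mathcal N_\ell+4}\le9\varepsilon$. By Jensen's inequality,

$$
\mathbb E\,\mathcal N_\ell\ge\frac{\ln(1/(9\varepsilon))}{4\ln(1/q)}-1\ge\frac1{10}\sqrt{\frac{\delta_\ell}\mu}\,\ln\frac1{9\varepsilon}-1 .\qquad\square
$$

*Proof of Proposition 4.5.* Use the same instance, but put the even-indexed coordinates in the representation and the odd-indexed coordinates in the head. Condition (1) holds because $\delta_\phi=\delta_h$. Lemma C.1 applies with $\ell=\phi$, so the lower bound is unchanged.

One client has minimizer $0$, and the minimizer of the other is supported on $x_1$. Both therefore have representation zero. Since $m$ is odd, each even-indexed coordinate lies in exactly one link of each client, and no link joins two such coordinates. Hence $\nabla^2_{\phi\phi}f_1=\nabla^2_{\phi\phi}f_2$. $\square$

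*Proof of Theorem 4.3(ii).* We use the following construction of Carmon et al. (2020). Let $\Psi(a)=0$ for $a\le1/2$ and $\Psi(a)=\exp(1-(2a-1)^{-2})$ otherwise. Let $\Gamma(a)=\sqrt e\int_{-\infty}^ae^{-t^2/2}dt$. With $x_0=1$, define

$$
\varphi(a,a')=\Psi(-a)\Gamma(-a')-\Psi(a)\Gamma(a'),\qquad F_m(x)=\sum_{i=1}^m\varphi(x_{i-1},x_i).
$$

Carmon et al. show that $F_m(0)-\inf F_m\le12m$, and that $\|\nabla F_m(x)\|>1$ whenever $x_m=0$. The function $\varphi$ is smooth and has $\nabla\varphi(0,0)=0$. Its Hessian has norm at most an absolute constant $c_0\ge1$.

Set

$$
\sigma=\frac{10c_0\varepsilon}{\delta_\ell},\qquad m=\Big\lfloor\frac{\delta_\ell\bar\Delta}{240c_0\varepsilon^2}\Big\rfloor,\qquad c=\frac1{640c_0}.
$$

The claimed bound is negative if $m=0$, so assume $m\ge1$. Put all $m$ coordinates in layer $\ell$, and let $\psi_i$ be the $i$-th summand of $2\varepsilon\sigma F_m(x/\sigma)$.

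Then $\Delta\le24\varepsilon\sigma m\le\bar\Delta$. Each client's links involve disjoint pairs of coordinates, so

$$
\|\nabla^2f_k\|\le\frac{6c_0\varepsilon}\sigma,\qquad\|\nabla^2f\|\le\frac{4c_0\varepsilon}\sigma .
$$

These two bounds sum to $\delta_\ell$. Thus each $f_k$ is $\delta_\ell$-smooth, and (1) holds.

By Lemma C.1, $\|\nabla f(\hat\theta)\|>2\varepsilon$ whenever $2\mathcal N_\ell+2<m$. The accuracy assumption limits the probability of this event to $1/4$. Therefore

$$
\mathbb E\,\mathcal N_\ell\ge\frac38(m-2)\ge c\,\frac{\delta_\ell\bar\Delta}{\varepsilon^2}-2 .\qquad\square
$$
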